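\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\tc}{tc}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\srem}{srem}
\DeclareMathOperator{\Sylv}{Sylv}

\title{A Short Proof of the Structure-Theorem\\ for Symmetric Subresultants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structure-theorem of \textsc{Brunie} and \textsc{Saux Picart} describes the
gaps in the sequence of symmetric subresultants of two polynomials of the same
degree and of valuation $0$, and relates this sequence to symmetric division. We
give a short, self-contained proof of it, valid over any integral domain.

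We show that if a symmetric subresultant has full degree and a nonzero constant
term, then each later one is, up to an explicit factor, a determinant of
ordinary Euclidean remainders modulo it. The whole theorem is read off from this
identity. Some misprints in the original statement are corrected.
\end{abstract}

\section{Introduction}

Let $P$ be a complex polynomial and $P^*$ its reciprocal. The method of
\textsc{Schur} \cite{SC} and \textsc{Cohn} \cite{CO} locates the roots of $P$
with respect to the unit circle by repeatedly combining a polynomial with its
reciprocal so as to lower the degree. To deal with singular cases and with the
growth of the coefficients, \textsc{Saux Picart} \cite{SP} replaced these
transforms by polynomials defined through determinants. \textsc{Brunie} and
\textsc{Saux Picart} \cite{BSP0} then connected the new sequence with a division
which removes terms at both ends of the dividend.

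In \cite{BSP}, the same authors passed from $(P,P^*)$ to a general pair $(A,B)$
and defined its \emph{symmetric subresultants} $S_j$. Their main result,
\cite[Theorem~3]{BSP}, concerns the situation where $S_j$ has full degree and
valuation $0$, while $S_{j+1}$ may have lost terms at either end. It gives the
following members of the sequence, with their exact constant factors, until this
situation occurs again. Their fast algorithms, including those for
\textsc{Toeplitz} matrices, depend on it.

The only proof of the general statement that we know is the one in \cite{BSP}.
It applies two kinds of row transformations to a \textsc{Sylvester} matrix. This
produces four different matrices, according to the position in the gap and to
the relative size of the two defects. Their minors are then expanded case by
case.

In the present article we first reduce modulo $B$, which halves the size of the
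determinants and leaves a formula for $S_k$ in terms of the remainders of
$S_1,XS_1,X^2S_1,\dots$ modulo $S_0=B$. We then observe that the same formula,
applied to $(S_j,S_{j+1})$, gives $S_{j+k}$ up to a power of $S_j(0)$. Inside a
gap the resulting determinants are block triangular, whichever defect is the
larger. Thus the four matrices disappear, and the cases of the theorem arise
only at the end, by substitution in two formulae. Nothing is used beyond
Euclidean division and elementary linear algebra.

The tools have classical models. Polynomial determinants go back to
\textsc{Collins} \cite{COL}. Reduction modulo $B$ is the method of
\textsc{Barnett} \cite{BA}; see \textsc{Diaz-Toca} and \textsc{Gonzalez-Vega}
\cite{DG} for its use with ordinary subresultants. Restarting the sequence from
two consecutive terms is the idea of \textsc{Habicht}'s theorem \cite{HA}, and
remainders of shifted subresultants occur in the work of \textsc{Ducos}
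\cite{DU} and of \textsc{Lombardi}, \textsc{Roy} and \textsc{Safey El Din}
\cite{LRS}. In the symmetric setting, a related identity for \textsc{Schur}
complements of Bezoutians is stated without proof in a remark of \cite{BSP},
after the structure-theorem has been established. Finally, we keep two ideas
from the proof in \cite{BSP}: a \textsc{Bezout} relation is obtained by
expanding a determinant, and part (3) by putting the symmetric remainder in
place of one row.

Section 2 contains the definitions and the rules of computation. Section 3
states and proves the theorem.

\section{Definitions and Notations}

Throughout, $\D$ is an integral domain and $\K$ is its field of fractions.
Linear combinations have their coefficients in $\K$. For $P\in\K[X]$, the
coefficient of $X^i$ is $\co_i(P)$. If $P\ne0$, its valuation $v(P)$ is the
least $i$ with $\co_i(P)\neq0$, and $\tc(P)$ and $\lc(P)$ are its lowest and
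highest nonzero coefficients. The Euclidean remainder of $P$ by $G$ is
$\rem(P,G)$; it is linear in $P$. We agree that $\deg 0=-\infty$ and $0^0=1$.

\subsection{Polynomial determinants}

For $n\ge1$ and $P_1,\dots,P_n\in\K[X]$, put
\[
[P_1,\dots,P_n]=\sum_{\ell\ge0}
\det\bigl(\co_0(P_i),\dots,\co_{n-2}(P_i),\co_{n-1+\ell}(P_i)\bigr)_{1\le i\le n}
\,X^\ell .
\]
In particular $[P]=P$. We write $\delta(P_1,\dots,P_n)$ for the constant term of
this polynomial; it depends only on the $P_i$ modulo $X^n$. For the empty list,
$\delta=1$.

\begin{lemma}\label{rules}
The following rules hold.
\begin{enumerate}
\item[(a)] If each $P_i'$ is $c_iP_i$ plus a linear combination of
$P_1,\dots,P_{i-1}$, with $c_i\in\K$, then
$[P'_1,\dots,P'_n]=c_1\cdots c_n\,[P_1,\dots,P_n]$.
\item[(b)] $X^{n-1}[P_1,\dots,P_n]$ is $\delta(P_1,\dots,P_{n-1})\,P_n$ plus a
linear combination of $P_1,\dots,P_{n-1}$.
\item[(c)] For $r\ge0$ and $k\ge1$,
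\[
[P_1,\dots,P_r,X^rT_1,\dots,X^rT_k]=\delta(P_1,\dots,P_r)\,[T_1,\dots,T_k].
\]
\item[(d)] $[P,XP,\dots,X^{k-1}P]=P(0)^{k-1}P$ for $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bracket is multilinear and alternating, whence (a). For (b), expand along
the last column in
\[
X^{n-1}[P_1,\dots,P_n]
=\det\bigl(\co_0(P_i),\dots,\co_{n-2}(P_i),P_i\bigr)_{1\le i\le n}.
\]
This equality holds because, on the right, the coefficients of
$1,\dots,X^{n-2}$ are determinants with two equal columns. In (c) the last $k$
rows vanish on the first $r$ columns, so each determinant is block triangular.
Rule (d) follows by induction from (c) with $r=1$.
\end{proof}

\subsection{Symmetric Subresultants}

Fix $A=\sum_{i=0}^d a_iX^i$ and $B=\sum_{i=0}^d b_iX^i$ in $\D[X]$, with $d\ge1$
and $b_d\ne0$. For $1\le n\le d$ and $0\le\ell\le d-n$, let $\Sylv_{n,\ell}$ be
the square matrix whose rows list the coefficients of
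\[
A,\ XA,\ \dots,\ X^{n-1}A,\quad B,\ XB,\ \dots,\ X^{n-1}B
\]
in the degrees
\[
0,\dots,n-2,\qquad n-1+\ell,\qquad d,\dots,d+n-1 .
\]
As in \cite{BSP}, the symmetric subresultants of $A$ and $B$ are $S_0=B$ and
\[
S_n=\sum_{\ell=0}^{d-n}\det(\Sylv_{n,\ell})\,X^\ell\qquad(1\le n\le d).
\]
Thus $S_1=b_dA-a_dB$. We also put $S_{d+1}=0$. For $0\le j<d$, the pair
$(S_j,S_{j+1})$ is called \emph{$(\alpha,\beta)$-defective} when $S_{j+1}\neq0$
and
\[
v(S_j)=0,\quad \deg S_j=d-j,\qquad
v(S_{j+1})=\alpha,\quad \deg S_{j+1}=d-j-\beta .
\]
This forces $\alpha\ge0$, $\beta\ge1$ and $j+\alpha+\beta\le d$.

The rows coming from $B$ can be removed once and for all.

\begin{lemma}\label{modB}
Put $F_i=\rem(X^iS_1,B)$. Then $S_n=[F_0,\dots,F_{n-1}]$ for $1\le n\le d$.
\end{lemma}

\begin{proof}
The difference $b_dX^iA-F_i$ is a multiple of $B$ of degree at most $d+i$, hence
a linear combination of $B,\dots,X^iB$. So replacing each row $X^iA$ by $F_i$
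multiplies $\det(\Sylv_{n,\ell})$ by $b_d^n$. On the last $n$ columns, the rows
$F_i$ vanish and the rows $X^iB$ form a triangular block of determinant $b_d^n$.
The new determinant is therefore $b_d^n\co_\ell([F_0,\dots,F_{n-1}])$.
\end{proof}

\subsection{Symmetric division of polynomials}

We recall the division of \cite{BSP}, which is needed only for part (3) of the
theorem.

\begin{lemma}\label{division}
Let $G,H\in\K[X]$ be nonzero, with $\deg G=e$, $\deg H=e-\beta\le e$ and
$v(H)=\alpha$. There is exactly one pair $(Q,R)$ of polynomials over $\K$ with
\[
G=Q\,\frac{H}{X^\alpha}+X^\beta R,\qquad
\deg Q\le\alpha+\beta,\quad \deg R<e-\alpha-\beta .
\]
Moreover $\co_{\alpha+\beta}(Q)=\lc(G)/\lc(H)$.
\end{lemma}

\begin{proof}
The linear map $(Q,R)\mapsto QH/X^\alpha+X^\beta R$ goes from a space of
dimension $e+1$ to the polynomials of degree at most $e$. If $(Q,R)$ is in its
kernel, then $X^\beta$ divides $Q$. For $Q\ne0$ the first term would then have
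degree at least $e-\alpha>\deg(X^\beta R)$. So the map is injective, hence
bijective. The last assertion follows from the coefficient of $X^e$.
\end{proof}

We call $R$ the \emph{symmetric remainder} and write $R=\srem(G,H)$. By
uniqueness, $\srem(cG,H)=c\,\srem(G,H)$ for every nonzero $c\in\K$.

\section{Structure-Theorem for symmetric subresultants}

The formulae for $j=0$ become the same as those for $j>0$ once $S_0$ is divided
by its constant term, so we state them together.

\begin{theorem}[\textsc{Brunie} and \textsc{Saux Picart}]\label{main}
Let $\D$ be an integral domain and let $A,B\in\D[X]$ satisfy
$\deg A\le d=\deg B$. Assume that $(S_j,S_{j+1})$ is $(\alpha,\beta)$-defective.
Put
\[
G=\begin{cases}S_j&\text{if } j>0,\\ S_0/b_0&\text{if } j=0,\end{cases}
\qquad\qquad H=S_{j+1}.
\]
\begin{enumerate}
\item[(1)]
\begin{itemize}
\item If $\alpha>0$ and $\beta>1$, then $S_{j+k}=0$ for $2\le k<\alpha+\beta$.
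\item If $\alpha=0$ and $\beta>1$, then
\[
G(0)^{k-1}\,S_{j+k}=H(0)^{k-1}\,H\qquad(2\le k<\beta).
\]
\item If $\alpha>0$ and $\beta=1$, then
\[
\lc(G)^{k-1}\,S_{j+k}=\lc(H)^{k-1}\,\frac{H}{X^{k-1}}\qquad(2\le k\le\alpha).
\]
\end{itemize}
\item[(2)] For all $\alpha$ and $\beta$,
\[
\lc(G)^\alpha\,G(0)^{\beta-1}\,S_{j+\alpha+\beta}
=(-1)^{(\alpha+\beta)\alpha}\,\lc(H)^\alpha\,\tc(H)^{\beta-1}\,
\frac{H}{X^\alpha}.
\]
\item[(3)] For all $\alpha$ and $\beta$,
\begin{align*}
\lc(G)\,G(0)\,S_{j+\alpha+\beta+1}
&=-\lc(H)\,S_{j+\alpha+\beta}(0)\,\srem(G,H)\\
&=-\srem\bigl(\lc(H)\,S_{j+\alpha+\beta}(0)\,G,\;H\bigr).
\end{align*}
\end{enumerate}
\end{theorem}

The setting of \cite{BSP} is the special case where $\D\subset\C$ and both $A$
and $B$ have degree $d$ and valuation $0$. For $j=0$, the hypothesis gives
$b_0\neq0$, and we have $G(0)=1$ and $\lc(G)=b_d/b_0$. Parts (2) and (3) then
take the form they have in \cite{BSP}:
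\begin{align*}
b_d^\alpha\,S_{\alpha+\beta}
&=(-1)^{(\alpha+\beta)\alpha}\,b_0^\alpha\,\lc(S_1)^\alpha\,
\tc(S_1)^{\beta-1}\,S_1/X^\alpha,\\
b_d\,S_{\alpha+\beta+1}
&=-\srem\bigl(\lc(S_1)\,S_{\alpha+\beta}(0)\,S_0,\;S_1\bigr).
\end{align*}
The last two items of (1) correct misprints, which are listed after the proof.

\begin{proof}
Write $t=G(0)$, $g=\lc(G)$ and $h=\lc(H)$; all three are nonzero. For $i\ge0$,
consider the ordinary Euclidean division
\[
X^iH=Q_iG+R_i,\qquad \deg R_i<\deg G=d-j .
\]
For $i<\beta$ we have $Q_i=0$ and $R_i=X^iH$. For $i\ge\beta$, the quotient
$Q_i$ has degree $i-\beta$ and leading coefficient $h/g$.

\medskip\noindent
\textbf{\underline{Preliminary work}:} We claim that
\begin{equation}\label{key}
t^{k-1}\,S_{j+k}=[R_0,\dots,R_{k-1}]\qquad(1\le k\le d-j). \tag{$\dagger$}
\end{equation}
For $j=0$ this is Lemma~\ref{modB}, since $t=1$ and $R_i=F_i$. Let $j>0$. By
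Lemma~\ref{modB},
\[
G=[F_0,\dots,F_{j-1}],\qquad H=[F_0,\dots,F_j],\qquad
t=\delta(F_0,\dots,F_{j-1}).
\]
As $F_i\equiv X^iS_1 \pmod B$, rule (b) provides polynomials $W$, of degree less
than $j$, and $U$, with leading term $tX^j$, such that
\[
X^{j-1}G\equiv WS_1,\qquad X^jH\equiv US_1\pmod B .
\]
Hence
\[
X^jR_i\equiv(X^iU-XQ_iW)\,S_1\pmod B .
\]
The left-hand side has degree less than $d$. The factor of $S_1$ has leading
term $tX^{j+i}$, because $\deg Q_i<i$. Taking remainders modulo $B$, we see that
$X^jR_i$ is $tF_{j+i}$ plus a linear combination of $F_0,\dots,F_{j+i-1}$.
Lemma~\ref{modB} and rules (a) and (c) now give
\[
t^k\,S_{j+k}=[F_0,\dots,F_{j-1},X^jR_0,\dots,X^jR_{k-1}]
=t\,[R_0,\dots,R_{k-1}],
\]
which proves \eqref{key}.

\medskip\noindent
\textbf{\underline{Proof of (1) and (2)}:} Since $R_i=X^iH$ for $i<\beta$,
identity \eqref{key} and rule (d) yield
\begin{equation}\label{first}
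t^{k-1}\,S_{j+k}=H(0)^{k-1}H\qquad(1\le k\le\beta). \tag{$*$}
\end{equation}
Next let $k=\beta+r$ with $0\le r\le\alpha$, and write $H=X^rT$. Modulo $X^r$ we
have $R_{\beta+i}\equiv-Q_{\beta+i}G$, and $Q_{\beta+i}$ has leading term
$(h/g)X^i$. By (a) and (d),
\[
\delta(R_\beta,\dots,R_{\beta+r-1})
=(-h/g)^r\,\delta(G,XG,\dots,X^{r-1}G)=(-ht/g)^r .
\]
Move these $r$ remainders to the front of the bracket in \eqref{key}, and apply
(c) and (d):
\begin{align*}
t^{\beta+r-1}S_{j+\beta+r}
&=(-1)^{r\beta}\,[R_\beta,\dots,R_{\beta+r-1},\,X^rT,\dots,X^{r+\beta-1}T]\\
&=(-1)^{r\beta}\,(-ht/g)^r\,T(0)^{\beta-1}\,T .
\end{align*}
In other words,
\begin{equation}\label{second}
g^r\,t^{\beta-1}\,S_{j+\beta+r}
=(-1)^{r(\beta+1)}\,h^r\,\co_r(H)^{\beta-1}\,\frac{H}{X^r}
\qquad(0\le r\le\alpha). \tag{$**$}
\end{equation}
The first item of (1) follows from \eqref{first} and \eqref{second}, because
$\co_r(H)=0$ for $0\le r<\alpha$. The second item is \eqref{first}. The third is
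\eqref{second} with $\beta=1$ and $r=k-1$. Part (2) is \eqref{second} with
$r=\alpha$, since $\alpha(\beta+1)\equiv\alpha(\alpha+\beta)\pmod 2$.

\medskip\noindent
\textbf{\underline{Proof of (3)}:} Put $m=\alpha+\beta$ and let
$G=QH/X^\alpha+X^\beta R$ be the symmetric division. If $j+m=d$, then $R=0$ and
$S_{j+m+1}=0$, so we may assume $j+m<d$. We have $QH=X^\alpha G-X^mR$ and
$\deg(X^mR)<\deg G$. Therefore
\[
-X^mR=\rem(QH,G)=\sum_{i=0}^m\co_i(Q)\,R_i ,
\]
where $\co_m(Q)=g/h$ by Lemma~\ref{division}. Using \eqref{key}, (a), (c) and
\eqref{key} again, we obtain
\begin{align*}
\frac gh\,t^m\,S_{j+m+1}&=[R_0,\dots,R_{m-1},-X^mR]\\
&=-\delta(R_0,\dots,R_{m-1})\,R=-t^{m-1}\,S_{j+m}(0)\,R .
\end{align*}
This is the first equality of (3). The second is the homogeneity of $\srem$, the
scalar $h\,S_{j+m}(0)$ being nonzero by (2).
\end{proof}

\noindent\textbf{Remark:} Part (1) differs from the statement printed in the
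arXiv version of \cite{BSP} at three places.
\begin{itemize}
\item In the second item, the exponent $k-1$ of $S_j(0)$ is missing there. It
does appear in the proof given there.
\item The third item is printed for $j>1$ and with a factor $(-1)^k$. It holds
for $j=1$ as well, and the sign must be removed. For instance, over $\Z$, take
\[
B=X^6-X^5+X^4+X^2+1,\qquad A=B+X^4+1 .
\]
Then $F_0,\dots,F_4$ are
\begin{gather*}
1+X^4,\qquad X+X^5,\qquad -1-X^4+X^5,\\
-1-X-X^2-X^4,\qquad -X-X^2-X^3-X^5 ,
\end{gather*}
and Lemma~\ref{modB} gives $S_2=1+X^4$, $S_3=X^3$ and $S_5=X$. The pair
$(S_2,S_3)$ is $(3,1)$-defective, and the printed sign would give $S_5=-X$.
\item For $j=0$, the formula printed in the third item should be replaced by
\[
b_d^{k-1}\,S_k=b_0^{k-1}\,\lc(S_1)^{k-1}\,S_1/X^{k-1}.
\]
\end{itemize}

\section{Conclusion}

The proof can be summed up in terms of matrices. By Lemma~\ref{modB}, the
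coefficients of the symmetric subresultants are the bordered leading minors of
the matrix of multiplication by $S_1$ modulo $S_0$, written by increasing
degrees. These are the minors met in fraction-free elimination (see
\textsc{Bareiss} \cite{BAR}). When $S_j$ has full degree and valuation $0$,
eliminating the first $j$ columns leaves, up to triangular row operations, the
matrix of multiplication by $S_{j+1}$ modulo $S_j$. This is the meaning of
\eqref{key}. Every gap described by the theorem can therefore be studied as if
it were the first one, where the minors are block triangular.

\end{document}
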